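\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\softmax}{\mathsf{softmax}}
\newcommand{\lse}{\mathsf{lse}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
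\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{Learning a multi-head attention layer by low-rank recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer with $m$ heads maps a sequence $X\in\R^{k\times d}$ of $k$ tokens to
\[
F(X)=\sum_{i=1}^m \softmax(X\Theta_iX^\top)XW_i .
\]
Chen and Li proved that, under a list of non-degeneracy conditions, $F$ can be learned to error $(kd)^{-\Omega(m)}$ in time $(kd)^{O(m^3)}$ from uniformly random Boolean examples. We give a short proof of a more general theorem.
\begin{itemize}
\item The only hypothesis on the attention matrices $\Theta_i$ is an upper bound on their norms. The projection matrices $W_i$ are assumed, as before, to be incoherent and of large effective rank.
\item The only concentration bounds we use are those of Hoeffding and Hanson--Wright.
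\end{itemize}
The idea is to treat the attention weights on the training set as free unknowns. The labels are then linear measurements of a matrix of rank $m$. A greedy spectral iteration finds a short list containing approximations to the weights of the heads, and logistic regression turns these into attention matrices.
\end{abstract}

\tableofcontents

\section{Introduction}

Multi-head attention is the operation through which the tokens in a transformer interact~\cite{Vas}. A basic test of our understanding of this operation is whether a single layer can be learned efficiently from random examples. Chen and Li~\cite{CL} gave the first such guarantee. Their algorithm has six phases, in which rare examples are used to cut out a convex body around the attention matrices. Showing that these examples occur, and can be recognized, requires precise control of the distribution of the attention scores. The proof accordingly uses couplings and concentration on slices of the cube, lower bounds on tail probabilities, and an integro-local central limit theorem. Most of its hypotheses are there to support these tools. This raises a question:

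\begin{center}
\emph{Can one learn an attention layer without knowing anything about how its scores are distributed?}
\end{center}

We show that one can, and that the resulting proof takes a few pages.

\paragraph{Problem specification.} The unknown function is
\begin{equation}\label{eq:F}
F(X)=\sum_{i=1}^m \softmax(X\Theta_iX^\top)XW_i ,
\end{equation}
where the softmax acts on each row separately. Following~\cite{CL}, we call $\Theta_i\in\R^{d\times d}$ the \emph{attention matrices} and $W_i\in\R^{d\times d}$ the \emph{projection matrices}. The learner sees $N$ pairs $(X,F(X))$ with independent inputs uniform on $\{\pm1\}^{k\times d}$, and must return a layer $\wh F$ of the same form. Running time counts operations on real numbers, and we treat eigendecompositions as exact.

\begin{theorem}\label{thm:main}
Let $B\ge1$ and $0<\eps,\delta\le 1/2$. Suppose that $\norm{\Theta_i}_F\le B$ and $\norm{W_i}_F\le1$ for all $i$, and that the $W_i$ are incoherent and of large effective rank (Assumptions~\ref{as:inc} and~\ref{as:rank} in Section~\ref{sec:assume}). There is an algorithm which, given $m,B,\eps,\delta$, draws $(dB/\eps)^{O(1)}\log(1/\delta)$ examples, runs in time $(dB/\eps)^{O(m^2)}\log(1/\delta)$, and returns the parameters of an $m$-head layer $\wh F$. With probability at least $1-\delta$,
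\[
\E\,\norm{F(X)-\wh F(X)}_F^2\le\eps .
\]
\end{theorem}

The hypotheses of~\cite{CL} imply ours with $B=(kd)^{O(m)}$ and $\eps=(kd)^{-m}$, so we recover their main theorem.

\begin{corollary}[Chen--Li]\label{cor:CL}
If $F$ is non-degenerate in the sense of~\cite[Section 4]{CL}, then $(kd)^{O(m)}\log(1/\delta)$ examples and time $(kd)^{O(m^3)}\log(1/\delta)$ suffice to find, with probability at least $1-\delta$, an $m$-head layer $\wh F$ with $\E\,\norm{F(X)-\wh F(X)}_F^2\le(kd)^{-m}$.
\end{corollary}

\paragraph{Dependence on the failure probability.} The sample size is printed in~\cite{CL} as $(kd)^{\Theta(m)}+\mathrm{poly}(m,k,d)\sqrt{\log(1/\delta)}$. When $\log(1/\delta)\le(kd)^{O(m)}$, Corollary~\ref{cor:CL} uses $(kd)^{O(m)}$ examples and so meets this bound. The printed bound cannot hold beyond that range, because every learner needs $\Omega(\log(1/\delta)/(kd))$ examples (Remark~\ref{rem:delta}).

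\paragraph{Hypotheses that are no longer needed.} Our attention matrices may be sparse, of low rank, correlated, integer-valued or zero. The projection matrices may have arbitrarily different norms. The number of heads need not be $O(k)$ or $O(\log d)$. The lower bounds in~\cite{CL}, which we do not revisit, use projection matrices of rank one and are consistent with Theorem~\ref{thm:main}.

\paragraph{Future directions.} The exponential dependence on $m$ in Theorem~\ref{thm:main} comes only from exhaustive search in a space of dimension $3m$. We do not know whether it can be removed. It would also be interesting to let $\eps$ tend to zero at a fixed effective rank.

\subsection{Related work}

\paragraph{Learning attention.} To our knowledge, the argument in~\cite{CL} is the only earlier proof of their theorem. We keep several of its ideas: working with the first row of the label, enumerating a net of a low-dimensional space, and finding the projection matrices by least squares. Chen and Li also combine Hanson--Wright with a net to show that, given the $W_i$, a typical label determines the attention weights~\cite[Section 6.1]{CL}. That observation is our starting point, although we invoke none of their lemmas. Other guarantees concern different models. Yau et al.~\cite{Yau} learn attention without the softmax, while Bhattamishra et al.~\cite{BSHK} and Kim and Kim~\cite{KK} let the learner choose the inputs.

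\paragraph{Low-rank recovery.} Rewriting a bilinear problem as a linear problem about a low-rank matrix is standard, for instance in blind deconvolution~\cite{ARR}. Measurements that each see only a small part of the matrix, as ours do, are studied in~\cite{LSJR}. Our main loop follows the ADMiRA algorithm of Lee and Bresler~\cite{LB}, the matrix version of CoSaMP~\cite{NT}: extract $2m$ directions from the residual, merge them with the current $m$, and prune. The analysis of those algorithms assumes a restricted isometry property, which is false here. Our main technical contribution is a substitute for it. The dimension-free estimate behind the substitute, Lemma~\ref{lem:spread}, is similar in spirit to Talagrand's transportation inequality~\cite{Tal}, but we prove it directly.

\paragraph{Generalized linear models.} Our last step is multinomial logistic regression with soft labels. We analyze it by the usual argument for matching losses (see~\cite{AHW}).

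\section{Overview of techniques}

Let $y$ be the first row of $F(X)$, and let $p_i$ be the first row of $\softmax(X\Theta_iX^\top)$. Then
\[
y=\sum_i p_iXW_i .
\]
For most of the proof we forget how $p_i$ depends on $X$, and regard it as an arbitrary assignment of a probability vector to each training example. We call it a \emph{pattern}. The labels are then $\cA L$, where $L=\sum_i p_i\otimes W_i$ is unknown and $\cA$ is a known linear map. The algorithm has three components.

\begin{enumerate}[label=(\Roman*)]
\item \textbf{Extracting candidate patterns.} Suppose we have a guess $\sum_i q_i\otimes U_i$ whose residual $h$ has norm $\tau$. We discard the leading principal components of $h$, apply $\cA^*$, and take the top $2m$ singular vectors. Together with the $q_i$, these span a space within distance about $\tau/4$ of the true patterns, when head $i$ is weighted by $\norm{W_i}_F$. A net of this space is our list of candidates.

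\item \textbf{Solving for the projection matrices.} We run least squares on every $m$-tuple of candidates and keep the best. The new residual has norm at most about $\tau/2$. Alternating (I) and (II) therefore makes the residual tiny, starting from the zero guess.

\item \textbf{Solving for the attention matrices.} In the final round we first replace each candidate by the softmax pattern that fits it best. This is a convex problem. Step (II) then returns an attention layer with small training loss, and uniform convergence bounds its test loss.
\end{enumerate}

\subsection{A substitute for restricted isometry}

Step (I) would be routine if $\cA$ nearly preserved the norm of every sum of $O(m)$ terms $f\otimes U$. It does not. If $f$ is orthogonal, on each example, to the first $k-1$ columns of $X$, and $U$ is supported on its first $k-1$ rows, then $fXU=0$.

The point is that a pattern has only $k$ coordinates with which to adapt to $X$, so it can spoil only a few directions of $\R^d$. We show that for any $O(m)$ orthonormal patterns $f_j$ that are not too concentrated, the second moment matrix $\Sigma$ of the features $(f_jX)_j$ satisfies
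\[
\norm{\Sigma^{1/2}-I}_F^2\le R,\qquad R\approx m^2k\log d .
\]
Consequently $\cA^*\cA$ acts almost as the identity once we give up $O(R)$ output directions. We can afford this because the $W_i$ have large effective rank, and so remain well conditioned without those directions.

\paragraph{Roadmap.} Sections~\ref{sec:prelim} and~\ref{sec:assume} contain notation, standard tools and our assumptions. Section~\ref{sec:iso} proves the substitute for restricted isometry. Sections~\ref{sec:cand}, \ref{sec:fit} and~\ref{sec:theta} analyze (I), (II) and (III). Section~\ref{sec:final} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:CL}.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Notation}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of a vector and $\Eh$ for the average over the $N$ examples. Scalar- or vector-valued functions on the sample carry the inner product $\ip{f,g}=\Eh[f\cdot g]$ and the associated norm $\norm{f}$.

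\paragraph{Patterns.} A \emph{pattern} assigns a row vector in $\R^k$ to each example. Let $\cH$ be the space of patterns. A pattern is \emph{stochastic} if all its values are probability vectors. A stochastic $q$ satisfies $|q|\le1$ and $|qX|\le\sqrt d$ on every example. With $x_1$ the first row of $X$, put
\[
s_\Theta=x_1\Theta X^\top,\qquad p_i=\softmax(s_{\Theta_i}),\qquad y=\sum_ip_iXW_i .
\]

\paragraph{Tensors.} A \emph{tensor} is an element $D=\sum_jf_j\otimes U_j$ of $\cH\otimes\R^{d\times d}$. The inner product is $\ip{f\otimes U,g\otimes V}=\ip{f,g}\Tr(U^\top V)$, and $\norm D$ is the associated norm. The \emph{width} of $D$ is the least number of terms in such a sum. It equals the rank of the map $V\mapsto\sum_j\ip{U_j,V}f_j$.

We also view $D$ as a matrix with $d$ columns, namely the map $v\mapsto\sum_jf_j\otimes U_jv$ from $\R^d$ to $\cH\otimes\R^d$. Its Frobenius norm is $\norm D$, and $\norm D_\op$ always denotes the operator norm of this matrix. For $P\in\R^{d\times d}$ we have $DP=\sum_jf_j\otimes U_jP$, so right multiplication does not increase the width. In the same way, a function $h$ on the sample whose values are row vectors in $\R^d$ is a matrix with $d$ columns, with Frobenius norm $\norm h$ and $\norm h_\op^2=\norm{\Eh\,h^\top h}_\op$.

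\paragraph{The measurement operator.} Let $\cA$ be the linear map sending $f\otimes u\in\cH\otimes\R^d$ to the scalar function $fXu$. On each example it pairs a $k\times d$ matrix with $X$, so its operator norm is at most $\sqrt{kd}$. Applying it to each column of a tensor gives $\cA D=\sum_jf_jXU_j$. In particular,
\[
y=\cA L\qquad\text{for}\qquad L=\sum_ip_i\otimes W_i .
\]
All projectors below are orthogonal. The \emph{corank} of a projector $P$ is the rank of $I-P$.

\subsection{Concentration inequalities}

\begin{theorem}[Hanson--Wright, see {\cite[Theorem 1.1]{RV}}]\label{thm:HW}
There is an absolute constant $c_0>0$ such that for every square matrix $M$, every $u>0$ and a uniformly random sign vector $x$,
\[
\Pr[x^\top Mx-\Tr M>u]\le2\exp\bigl(-c_0\min(u^2/\norm M_F^2,\ u/\norm M_\op)\bigr).
\]
\end{theorem}

\begin{fact}[Uniform convergence]\label{fact:unif}
Let $0<\beta\le1\le\Lambda$, and let $\theta$ range over a subset of a ball of radius $\Lambda$ in an $\ell$-dimensional normed space. Suppose $\phi_\theta(X)$ lies in $[0,\Lambda]$ and is $\Lambda$-Lipschitz in $\theta$ for every $X$. If
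\[
N\ge2(\Lambda/\beta)^2\bigl(\ell\log(9\Lambda^2/\beta)+\log(4/\delta)\bigr),
\]
then $\sup_\theta|\Eh\phi_\theta-\E\phi_\theta|\le\beta$ with probability at least $1-\delta/2$.
\end{fact}

\begin{proof}
Take a $\beta/(4\Lambda)$-net of size at most $(9\Lambda^2/\beta)^\ell$. Apply Hoeffding's inequality with deviation $\beta/2$ at each of its points, and take a union bound.
\end{proof}

\subsection{Softmax properties}

The function $\lse(s)=\log\sum_ae^{s_a}$ has gradient $p=\softmax(s)$ and Hessian $\operatorname{diag}(p)-p^\top p$, which lies between $0$ and $I$. So $\lse$ is convex and $\softmax$ is $1$-Lipschitz. If $p'=\softmax(s')$, then expanding the relative entropy and applying Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\lse(s')-\lse(s)-p\cdot(s'-s)=\mathrm{KL}(p\,\|\,p')\ge\tfrac12|p-p'|^2 .
\end{equation}

\section{Assumptions}\label{sec:assume}

\subsection{Assumptions on the matrices}

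Write $w_i=\norm{W_i}_F$, and let $C$ be a sufficiently large absolute constant.

\begin{assumption}[Bounded norms]\label{as:norm}
$\norm{\Theta_i}_F\le B$ and $w_i\le1$ for all $i$.
\end{assumption}

\begin{assumption}[Incoherence]\label{as:inc}
$|\ip{W_i,W_j}|\le w_iw_j/(2m)$ for all $i\ne j$.
\end{assumption}

\begin{assumption}[Effective rank]\label{as:rank}
$w_i^2\ge r\norm{W_i}_\op^2$ for all $i$, where $Cm^2\bigl(mk\log d+\log(B/\eps)\bigr)\le r\le d$.
\end{assumption}

The inequality $r\le d$ is automatic unless every $W_i$ is zero.

\subsection{Parameters and first consequences}

Let $C_1\ge1$ be an absolute constant, fixed in the proof of Lemma~\ref{lem:spread}, and set
\[
\alpha=\frac{\eps}{Bd^4},\qquad \gamma=\frac{\alpha^2}{d^9},\qquad n=4m,\qquad R=\bigl\lceil C_1m\bigl(mk\log d+\log(1/\gamma)\bigr)\bigr\rceil .
\]
For $C$ large enough in terms of $C_1$, Assumption~\ref{as:rank} gives
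\begin{equation}\label{eq:big}
d\ge r\ge10^6mR\ge10^6m^3k .
\end{equation}
We use~\eqref{eq:big} freely to absorb small factors into powers of $d$. For instance, $\cA$ and $X$ have operator norm at most $d$, and $|s_\Theta|\le d^2\norm\Theta_F$.

For a tuple $e=(e_1,\dots,e_m)$ of patterns, define the seminorm $\norm e_w=(\sum_iw_i^2\norm{e_i}^2)^{1/2}$. The next lemma is our only other use of Assumptions~\ref{as:inc} and~\ref{as:rank}.

\begin{lemma}\label{lem:W}
The tensor $\Delta=\sum_ie_i\otimes W_i$ satisfies
\[
\tfrac12\norm e_w^2\le\norm\Delta^2\le\tfrac32\norm e_w^2\qquad\text{and}\qquad\sqrt R\,\norm\Delta_\op\le10^{-3}\norm e_w .
\]
\end{lemma}

\begin{proof}
Let $\sigma=\sum_iw_i\norm{e_i}$, so that $\sigma\le\sqrt m\norm e_w$. The diagonal terms of $\norm\Delta^2=\sum_{i,j}\ip{e_i,e_j}\ip{W_i,W_j}$ sum to $\norm e_w^2$. The others sum to at most $\sigma^2/(2m)$ in absolute value. Finally $\norm\Delta_\op\le\sigma/\sqrt r$, and we apply~\eqref{eq:big}.
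\end{proof}

\section{Controlling the measurement operator}\label{sec:iso}

Given at most $n$ patterns $f_j$ with $|f_j|\le1$ on every example, we call
\[
\cK=\Bigl\{\sum_jf_j\otimes U_j:\ \norm{U_j}_F\le d^2\text{ for all }j\Bigr\}
\]
the \emph{family generated by} the $f_j$. The goal of this section is the following lemma. The patterns in it may depend on the sample in any way.

\begin{lemma}\label{lem:iso}
With $N=(dB/\eps)^{O(1)}\log(1/\delta)$ examples, the following holds with probability at least $1-\delta/2$ for every such family $\cK$ and every $D\in\cK$.
\begin{enumerate}[label=(\alph*)]
\item $\norm{\cA D}\le\norm D+\sqrt R\,\norm D_\op+\alpha$.
\item There is a projector $P\in\R^{d\times d}$ of corank at most $4R$ such that, for all $E\in\cK$,
\[
|\ip{\cA^*\cA D-DP,\,E}|\le5\sqrt R\,\norm{\cA D}_\op\norm E+\alpha^2 .
\]
\end{enumerate}
\end{lemma}

\subsection{Second moments of the features}

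\begin{definition}
A subspace $\cT\subseteq\cH$ of dimension at most $n$ is \emph{spread} if it has an orthonormal basis $(f_j)$ with $\sum_j|f_j|^2\le\gamma^{-2}$ on every example. Let $\Sigma_\cT$ be the positive semidefinite operator on $\cT\otimes\R^d$ defined by $\ip{\Sigma_\cT a,b}=\ip{\cA a,\cA b}$.
\end{definition}

\begin{lemma}\label{lem:spread}
With $N=(dB/\eps)^{O(1)}\log(1/\delta)$ examples and with probability at least $1-\delta/2$, every spread subspace $\cT$ satisfies $\norm{\Sigma_\cT^{1/2}-I}_F^2\le R$.
\end{lemma}

\begin{proof}
Let $A\in\R^{nd\times nd}$ be symmetric with $\norm A_\op\le1$, and let $\Phi\in\R^{n\times k}$. Let $x$ be the column vector listing the rows of $X$, so that $z=(\Phi\otimes I_d)x$ lists the rows of $\Phi X$. Define
\[
\psi_A(\Phi,X)=z^\top Az-\ip{A+\tfrac12A^2,\ \Phi\Phi^\top\otimes I_d},\qquad\Psi_A(X)=\max_{\norm\Phi_F=1}\psi_A(\Phi,X).
\]
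When $\norm\Phi_F=1$ we have $|z|^2\le kd$ and $\Tr(\Phi\Phi^\top\otimes I_d)=d$. Hence $|\psi_A|\le d^2$, and $\psi_A$ is $d^2$-Lipschitz in $A$ for the operator norm. As $\psi_A$ is a quadratic form in $\Phi$, it is also $2d^2$-Lipschitz in $\Phi$ on the unit sphere.

\emph{Step 1: $\Psi_A$ is rarely large.} Fix $A$ and a unit $\Phi$, and let $M=(\Phi\otimes I_d)^\top A(\Phi\otimes I_d)$. Then
\[
\norm M_\op\le1,\qquad\Tr M=\ip{A,\Phi\Phi^\top\otimes I_d},\qquad\norm M_F^2\le\norm{A(\Phi\otimes I_d)}_F^2=\ip{A^2,\Phi\Phi^\top\otimes I_d}.
\]
Theorem~\ref{thm:HW} with $u=t+\frac12\norm M_F^2$ gives $\Pr[\psi_A(\Phi,X)>t]\le2e^{-c_0t}$ for $t>0$. By a union bound over a $d^{-2}$-net of the unit sphere,
\[
\Pr[\Psi_A>t+2]\le2(3d^2)^{nk}e^{-c_0t}\le\gamma^2/d^2
\]
for a suitable $t=O(mk\log d+\log(1/\gamma))$. So $\phi_A=\max(\Psi_A-t-2,0)$ has expectation at most $\gamma^2$. Apply Fact~\ref{fact:unif} with $\Lambda=d^2$ and $\beta=\gamma^2$. With probability at least $1-\delta/2$,
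\begin{equation}\label{eq:event}
\Eh\,\phi_A\le2\gamma^2\qquad\text{for all }A .
\end{equation}

\emph{Step 2: choosing $A$.} Assume~\eqref{eq:event}, let $\cT$ be spread, and write $\Sigma=\Sigma_\cT$. On each example, let $\Phi$ be the matrix whose rows are the values of the basis patterns $f_j$. (If $\dim\cT<n$, pad $\Phi$ and $A$ with zeros when evaluating $\psi_A$.) Then
\[
\Eh\,\Phi\Phi^\top=I,\qquad\Eh\,zz^\top=\Sigma,\qquad\norm\Phi_F^2\le\gamma^{-2}\ \text{ on every example}.
\]
Since $\psi_A$ is homogeneous of degree two in $\Phi$, every $A$ satisfies
\[
\ip{A,\Sigma-I}-\tfrac12\norm A_F^2=\Eh\,\psi_A(\Phi,X)\le\Eh\bigl[\norm\Phi_F^2\,(t+2+\phi_A)\bigr]\le n(t+2)+2\le R/2 .
\]
The last inequality fixes $C_1$. Now take $A=(\Sigma-I)(\Sigma+I)^{-1}$, which has operator norm at most $1$. Each eigenvalue $\lambda\ge0$ of $\Sigma$ contributes
\[
\frac{(\lambda-1)^2}{\lambda+1}-\frac{(\lambda-1)^2}{2(\lambda+1)^2}\ \ge\ \frac{(\lambda-1)^2}{2(\lambda+1)}\ \ge\ \frac{(\sqrt\lambda-1)^2}2
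\]
to the left-hand side. Summing over the eigenvalues proves the lemma.
\end{proof}

\subsection{Concluding the argument}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Assume the conclusion of Lemma~\ref{lem:spread}.

\emph{Step 1: spread subspaces.} We first prove (a) and (b), without the terms $\alpha$ and $\alpha^2$, for all $D,E\in\cT\otimes\R^{d\times d}$ with $\cT$ spread. Let $S=\Sigma_\cT^{1/2}$. Then $\norm{S-I}_F\le\sqrt R$, and $\norm{SDv}=\norm{\cA Dv}$ for every $v\in\R^d$. Part (a) follows from
\[
\norm{\cA D}=\norm{SD}\le\norm D+\norm{S-I}_F\norm D_\op .
\]

For (b), put $\rho=\norm{\cA D}_\op=\norm{SD}_\op$. At most $4R$ eigenvalues of $S$ are smaller than $1/2$. Let $P$ project onto the space of $v$ for which $Dv$ is orthogonal to the corresponding eigenvectors. Its corank is at most $4R$. For such $v$ we have $\norm{Dv}\le2\norm{SDv}$, so $\norm{DP}_\op\le2\rho$. In the identity
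\[
S^2D-DP=(S-I)SD+SD(I-P)+(S-I)DP ,
\]
the three terms have Frobenius norm at most $\sqrt R\rho$, $2\sqrt R\rho$ and $2\sqrt R\rho$. Since $\ip{\cA^*\cA D,E}=\ip{S^2D,E}$, part (b) follows by Cauchy--Schwarz.

\emph{Step 2: truncation.} Let $\cK$ be generated by $(f_j)$. Transform this tuple by an orthogonal matrix that diagonalizes its Gram matrix. We obtain orthogonal patterns $f'_j$ with $\sum_j|f_j'|^2=\sum_j|f_j|^2\le n$ on every example. Those with $\norm{f_j'}\ge\gamma\sqrt n$ therefore span a spread subspace $\cT$. Each $f_j$ is a combination of the new patterns with a unit coefficient vector, so it lies within $\gamma\sqrt n$ of $\cT$.

For $D\in\cK$, let $D_0$ be its projection onto $\cT\otimes\R^{d\times d}$. Projecting increases neither $\norm\cdot$ nor $\norm\cdot_\op$, and
\[
\norm D\le nd^2\le d^3,\qquad\norm{D-D_0}\le n^{3/2}d^2\gamma\le d^3\gamma .
\]
The same holds for $E\in\cK$. Apply Step 1 to $D_0$ and $E_0$, and then replace them by $D$ and $E$. In (a) this costs at most $d^4\gamma\le\alpha$. In (b) the left side changes by at most $2(d^2+1)d^6\gamma$, and the right side decreases by at most $5\sqrt R\,d^7\gamma$. The total is at most $d^9\gamma=\alpha^2$.
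\end{proof}

From now on we assume that the sample satisfies the conclusion of Lemma~\ref{lem:iso}. The next three sections are deterministic.

\section{Extracting candidate patterns from the residual}\label{sec:cand}

\begin{definition}
A \emph{guess} is a tensor $\wh L=\sum_{i=1}^mq_i\otimes U_i$, given by stochastic patterns $q_i$ and matrices with $\norm{U_i}_F\le1$. Its \emph{loss} is $\norm{y-\cA\wh L}$. A list of stochastic patterns is \emph{$\eta$-good} if it contains $q_1,\dots,q_m$, not necessarily distinct, with $\norm{q-p}_w\le\eta$.
\end{definition}

Here we show how to turn any guess into a list whose error is a small fraction of the loss.

\begin{lemma}\label{lem:cand}
If $\wh L$ is a guess with loss $\tau$, then \textsc{Candidates}$(\wh L)$ returns a $(\tau/4+4\alpha)$-good list of at most $(5m/\alpha)^{3m}$ patterns.
\end{lemma}

\begin{algo}[\textsc{Candidates}] The input is a guess $\wh L=\sum_iq_i\otimes U_i$.
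\begin{enumerate}[itemsep=0pt]
\item Let $h=y-\cA\wh L$. Let $P_0$ project orthogonally to the top $6400R$ eigenvectors of $\Eh\,h^\top h$.
\item Let $V_1,\dots,V_{2m}\in\R^{d\times d}$ be top orthonormal eigenvectors of the quadratic form $V\mapsto\Eh\,|hP_0V^\top X^\top|^2$. Define the patterns $g_j=hP_0V_j^\top X^\top$.
\item Choose an orthonormal basis of $\cS=\operatorname{span}(q_1,\dots,q_m,g_1,\dots,g_{2m})$. List the elements of $\cS$ whose coordinates are multiples of $\alpha/(2m)$ in $[-1,1]$.
\item Replace each value of each listed pattern by the nearest probability vector, and return the list.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:cand}]
The size bound holds because $\dim\cS\le3m$. Let $D=(L-\wh L)P_0$, so that $\cA D=hP_0$. The matrix $\Eh\,h^\top h$ has trace $\tau^2$, so the choice of $P_0$ gives
\begin{equation}\label{eq:flat}
\norm{\cA D}_\op\le\tau/(80\sqrt R).
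\end{equation}
Let $G=\cA^*\cA D$. As a map from $\R^{d\times d}$ to $\cH$, it sends $V$ to $hP_0V^\top X^\top$. Thus $\wh G=\sum_jg_j\otimes V_j$ is its truncated singular value decomposition, and is a nearest tensor to $G$ among those of width at most $2m$.

On every example $|h|\le2m\sqrt d$, so $|g_j|\le2m\sqrt d\cdot\sqrt{kd}\le d^2$. The $4m$ patterns $p_i$, $q_i$ and $g_j/d^2$ therefore generate a family $\cK$, which contains $D$. Let $P$ be the projector given by Lemma~\ref{lem:iso}(b), and note that $E=\wh G-DP$ also lies in $\cK$.

\emph{Step 1: $E$ is small.} The tensor $DP$ has width at most $2m$, so $\norm{G-\wh G}^2\le\norm{G-DP}^2$. Substitute $G-\wh G=(G-DP)-E$ and expand. Together with Lemma~\ref{lem:iso}(b) and~\eqref{eq:flat}, this gives
\[
\norm E^2\le2\ip{G-DP,E}\le\frac\tau8\norm E+2\alpha^2 .
\]
Hence $\norm E\le\tau/8+\sqrt2\,\alpha$.

\emph{Step 2: the true patterns are close to $\cS$.} Let $e_i$ be the component of $p_i$ orthogonal to $\cS$, and let $\Delta=\sum_ie_i\otimes W_i$. Projection onto $\cS^\perp\otimes\R^{d\times d}$ annihilates $\wh G$ and $\wh LP_0P$, so it sends $E$ to $-\Delta P_0P$. The coranks of $P_0$ and $P$ are at most $6400R$ and $4R$. By Lemma~\ref{lem:W},
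\begin{align*}
\norm E\ge\norm{\Delta P_0P}&\ge\norm\Delta-\norm{\Delta(I-P_0)}-\norm{\Delta P_0(I-P)}\\
&\ge\norm\Delta-82\sqrt R\,\norm\Delta_\op\ \ge\ \tfrac12\norm e_w .
\end{align*}
So $\norm e_w\le\tau/4+3\alpha$.

\emph{Step 3: rounding.} The pattern $p_i-e_i\in\cS$ has norm at most $\norm{p_i}\le1$, so some grid point lies within $\sqrt{3m}\cdot\alpha/(2m)\le\alpha/\sqrt m$ of it. The values of $p_i$ lie in the probability simplex, which is convex. The last line of the algorithm therefore does not increase distances to $p_i$. So the list contains $q'_i$ with $\norm{q'_i-p_i}\le\norm{e_i}+\alpha/\sqrt m$. As $w_i\le1$, we get $\norm{q'-p}_w\le\norm e_w+\alpha$.
\end{proof}

\section{Solving for the projection matrices}\label{sec:fit}

We next go in the other direction, from a good list to a guess with small loss.

\begin{lemma}\label{lem:fit}
If $\cQ$ is $\eta$-good, then \textsc{Fit}$(\cQ)$ returns a guess with loss at most $2\eta+2\alpha$.
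\end{lemma}

\begin{algo}[\textsc{Fit}] The input is a list $\cQ$ of stochastic patterns.
\begin{enumerate}[itemsep=0pt]
\item For each $(q_1,\dots,q_m)\in\cQ^m$, minimize the convex function $\norm{y-\sum_iq_iXU_i}$ subject to $\max_i\norm{U_i}_F\le1$, to additive error $\alpha$.
\item Return the guess with the smallest loss found.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Take a tuple $q$ from $\cQ$ with $\norm{q-p}_w\le\eta$. The feasible choice $U_i=W_i$ has loss $\norm{\cA\Delta}$, where $\Delta=\sum_i(p_i-q_i)\otimes W_i$ lies in the family generated by the $p_i$ and $q_i$. Lemmas~\ref{lem:iso}(a) and~\ref{lem:W} give $\norm{\cA\Delta}\le(\sqrt{3/2}+10^{-3})\eta+\alpha\le2\eta+\alpha$. The optimization error adds at most $\alpha$.
\end{proof}

\section{Solving for the attention matrices}\label{sec:theta}

So far we have used only that the $p_i$ are stochastic. We now use their softmax form to convert candidates into attention matrices.

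\begin{lemma}\label{lem:theta}
If $\cQ$ is $10\alpha$-good, then \textsc{Logistic}$(\cQ)$ returns a $\sqrt{\eps/d}$-good list.
\end{lemma}

\begin{algo}[\textsc{Logistic}] The input is a list $\cQ$ of stochastic patterns.
\begin{enumerate}[itemsep=0pt]
\item For each $q\in\cQ$, let $\Theta(q)$ minimize the convex function $\Eh[\lse(s_\Theta)-q\cdot s_\Theta]$ subject to $\norm\Theta_F\le B$, to additive error $\alpha$.
\item Return the patterns $\softmax(s_{\Theta(q)})$, each stored with its matrix $\Theta(q)$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
Take a tuple $q$ from $\cQ$ with $\norm{q-p}_w\le10\alpha$. Fix $i$, and let $s=s_{\Theta_i}$, $s'=s_{\Theta(q_i)}$ and $p_i'=\softmax(s')$. Because $\Theta_i$ is feasible,
\[
\Eh[\lse(s')-\lse(s)-q_i\cdot(s'-s)]\le\alpha .
\]
Combining this with~\eqref{eq:pinsker} and $|s'-s|\le2Bd^2$ yields
\[
\tfrac12\norm{p_i'-p_i}^2\le\alpha+\Eh[(q_i-p_i)\cdot(s'-s)]\le\alpha+2Bd^2\norm{q_i-p_i}.
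\]
Multiply by $2w_i^2$ and sum over $i$. Since $w_i\le1$ and $w_i\norm{q_i-p_i}\le10\alpha$,
\[
\norm{p'-p}_w^2\le m(2+40Bd^2)\alpha\le Bd^3\alpha=\eps/d .\qedhere
\]
\end{proof}

\section{Putting the pieces together}\label{sec:final}

\begin{algo}[\textsc{Learn}] Draw $N$ examples, which are used throughout.
\begin{enumerate}[itemsep=0pt]
\item Let $\wh L$ be the guess in which every $q_i$ is uniform and every $U_i$ is zero.
\item Repeat $T=\lceil\log_2(d/\alpha)\rceil$ times: $\wh L\gets\textsc{Fit}(\textsc{Candidates}(\wh L))$.
\item Compute $\textsc{Fit}(\textsc{Logistic}(\textsc{Candidates}(\wh L)))$. It has the form $\sum_i\softmax(s_{\wh\Theta_i})\otimes\wh W_i$. Return the layer $\wh F$ with parameters $(\wh\Theta_i,\wh W_i)_{i=1}^m$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Training loss.} Assume the event of Lemma~\ref{lem:iso}, which has probability at least $1-\delta/2$. The initial loss is $\norm y\le m\sqrt d\le d$. By Lemmas~\ref{lem:cand} and~\ref{lem:fit}, each round takes a loss of $\tau$ to at most $\tau/2+10\alpha$. After $T$ rounds the loss is at most $21\alpha$, so the last call to \textsc{Candidates} returns a $10\alpha$-good list. Let $\wh y$ be the first row of $\wh F(X)$. Lemmas~\ref{lem:theta} and~\ref{lem:fit} give
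\[
\Eh\,|y-\wh y|^2\le\bigl(2\sqrt{\eps/d}+2\alpha\bigr)^2\le9\eps/d .
\]

\emph{Test loss.} Consider all layers with $\norm{\wh\Theta_i}_F\le B$ and $\norm{\wh W_i}_F\le1$. Give their $2md^2$-dimensional parameter space the maximum of the $2m$ Frobenius norms. For every $X$, the vector $\wh y$ has length at most $m\sqrt d$. It is $d^4$-Lipschitz in the parameters, because softmax is $1$-Lipschitz. So Fact~\ref{fact:unif} applies to $|y-\wh y|^2$ with $\Lambda=Bd^5$ and $\beta=\eps/d$, for $N=(dB/\eps)^{O(1)}\log(1/\delta)$. Outside a further event of probability $\delta/2$, the output therefore satisfies $\E|y-\wh y|^2\le10\eps/d$.

Permuting the rows of $X$ preserves its distribution and permutes the rows of $F(X)$ and $\wh F(X)$ in the same way. Hence
\[
\E\,\norm{F(X)-\wh F(X)}_F^2=k\,\E|y-\wh y|^2\le10k\eps/d\le\eps .
\]

\emph{Running time.} Patterns are stored as $N\times k$ arrays. The eigenvalue problems have dimension at most $d^2$ and are formed in time $N\cdot\mathrm{poly}(d)$. Each convex program has a $\mathrm{poly}(d)$-Lipschitz objective on a product of at most $m$ balls of radius at most $B$. Projected subgradient descent solves it to error $\alpha$ in time $N\cdot\mathrm{poly}(dB/\eps)$. There are at most $(T+2)(5m/\alpha)^{3m^2}$ such programs, so the total time is $(dB/\eps)^{O(m^2)}\log(1/\delta)$.
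\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CL}]
The conditions in~\cite[Section 4]{CL} include the following, where $\ll$ and $\gg$ hide sufficiently large constants.
\begin{itemize}[itemsep=0pt]
\item The attention matrices have Frobenius norm at most $B=(kd)^{O(m)}$. The projection matrices are scaled so that the largest, $W_1$, has Frobenius norm $1$.\footnote{Any known bound $\max_i w_i\le K=(kd)^{O(m)}$ would do as well: divide the labels by $K$ and the target error by $K^2$.}
\item $|\ip{W_i,W_j}|\le\kappa'w_iw_j$ for $i\ne j$, with $\kappa'\ll1/m$.
\item $w_i^2\ge r\norm{W_i}_\op^2$ for all $i$, with $r\gg m^3k\log d$.
\end{itemize}
The first two give Assumptions~\ref{as:norm} and~\ref{as:inc}. The third forces $k\le r\le d$. For $\eps=(kd)^{-m}$ we thus have $\log(B/\eps)=O(m\log d)$, and Assumption~\ref{as:rank} follows. Now apply Theorem~\ref{thm:main}, with $dB/\eps=(kd)^{O(m)}$.
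\end{proof}

\begin{remark}[The sample size must grow linearly in $\log(1/\delta)$]\label{rem:delta}
Let $m=1$ and $8k^2<d$, and fix any attention matrix allowed in~\cite{CL}. Let $W=(I-J/d)/\sqrt{d-1}$, where $J$ is the all-ones matrix. Both $W$ and $-W$ have norm $1$ and effective rank $d-1$, and they give layers $F$ and $-F$.

Let $H=XWW^\top X^\top$. We have $\E H=I$, and each entry of $H$ has variance at most $2\norm{WW^\top}_F^2=2/(d-1)$. So $\E\norm{H-I}_F\le1/2$. A row-stochastic $k\times k$ matrix has Frobenius norm at least $1$, whence $\E\norm{F(X)}_F^2\ge\E\lambda_{\min}(H)\ge1/2$. By the parallelogram law, no hypothesis has error below $1/2$ for both $F$ and $-F$.

With probability $2^{-kdN}$, every input is the all-ones matrix, and every label is then zero under both layers. A learner that reaches error below $1/2$ with probability $1-\delta$ must therefore have $2\delta\ge2^{-kdN}$. That is, $N\ge\log_2(1/(2\delta))/(kd)$.
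\end{remark}

\begin{thebibliography}{BSHK26}

\bibitem[AHW95]{AHW} P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In \emph{Advances in Neural Information Processing Systems 8}, 1995.

\bibitem[ARR14]{ARR} A. Ahmed, B. Recht, and J. Romberg. Blind deconvolution using convex programming. \emph{IEEE Transactions on Information Theory}, 60(3), 2014.

\bibitem[BSHK26]{BSHK} S. Bhattamishra, K. Shah, M. Hahn, and V. Kanade. Provably learning attention with queries. In \emph{International Conference on Machine Learning}, 2026. arXiv:2601.16873.

\bibitem[CL24]{CL} S. Chen and Y. Li. Provably learning a multi-head attention layer. arXiv:2402.04084, 2024.

\bibitem[KK26]{KK} S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

\bibitem[LB10]{LB} K. Lee and Y. Bresler. ADMiRA: Atomic decomposition for minimum rank approximation. \emph{IEEE Transactions on Information Theory}, 56(9), 2010. arXiv:0905.0044.

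\bibitem[LSJR21]{LSJR} K. Lee, R. S. Srinivasa, M. Junge, and J. Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205, 2021.

\bibitem[NT09]{NT} D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Applied and Computational Harmonic Analysis}, 26(3), 2009.

\bibitem[RV13]{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013. arXiv:1306.2872.

\bibitem[Tal96]{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6(3), 1996.

\bibitem[VSP+17]{Vas} A. Vaswani, N. Shazeer, N. Parmar, J. Uszkoreit, L. Jones, A. N. Gomez, {\L}. Kaiser, and I. Polosukhin. Attention is all you need. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

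\bibitem[YAM+25]{Yau} M. Yau, E. Aky\"urek, J. Mao, J. B. Tenenbaum, S. Jegelka, and J. Andreas. Learning linear attention in polynomial time. In \emph{Advances in Neural Information Processing Systems 38}, 2025. arXiv:2410.10101.

\end{thebibliography}
\end{document}
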